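# Ties between the Most Fitting Unions of Tree Pattern Languages: Dissections and a Dehn Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most fitting hypothesis for a set of trees is a union of up to $k$ tree pattern languages that contains the set and has the fewest trees of size up to a bound $\ell$. Two hypotheses may *tie*, that is, have the same count for every $\ell$. We ask whether a tie always arises from a finite set of size-preserving rules that rearrange one language into the other. For patterns without repeated variables it does. With repeated variables, a common auxiliary set may first have to be added to both languages, and whether this suffices depends on the arithmetic of the alphabet. Let $n_i$ be the number of symbols of arity $i$, and let some symbol have arity at least 2. We show that every tie is explained in this way if and only if each prime that divides all $n_i$ with $i\neq 1$ also divides $n_1$. Otherwise there is an obstruction like Dehn's invariant of polyhedra, and it occurs between hypotheses that are most fitting for the same sample at every $\ell$.

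## 1 Introduction

This paper concerns the unions of *tree pattern languages* that cannot be told apart by counting. A tree pattern [12] is a term built from function symbols and variables, and its language consists of its variable-free instances. Ng and Shinohara [10, 11] proposed to learn unions of such languages from positive examples by choosing a *most fitting* hypothesis, one with the fewest elements of size up to a bound $\ell$. When $\ell$ is large enough, this count prefers a candidate to every candidate that properly includes it. It may never decide between two incomparable candidates. We say that two languages *tie* if they have equally many elements of each size.

Some ties have an evident cause. The languages of $f(x,f(y,y))$ and $f(f(y,y),x)$ tie because a single rule turns one into the other without changing sizes. The following tie is less evident.

**Example 1** *Let the alphabet consist of constants $a,a'$, a unary symbol $g$, and binary symbols $f,f'$. Let*

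$$P=\{\,g^4(x),\ \ f(x,f(f(y,y),f(y',y')))\,\},$$

$$Q=\{\,f(f(x,x'),f(y,y)),\ \ g(f(f(x,x'),f(y,y))),\ \ g^2(f(y,y)),\ \ g^3(f(y,y))\,\}.$$

*Both unions have $2,2,10,26,122$ trees of sizes $5,6,7,8,9$. We show in Section 7 that they agree at every size.*

Our question is whether every tie is caused by finitely many rules. As in Hilbert's third problem on polyhedra of equal volume [2], the question has two forms. Two languages are *equidecomposable* if one can be cut into finitely many pieces that rules reassemble into the other. They are *equicomplementable* if this is possible after a common set has been added to both. In the second case, applying the rules repeatedly gives a size-preserving bijection between the languages.

Let $n_i$ be the number of symbols of arity $i$. Call a prime *exceptional* if it divides every $n_i$ with $i\ne1$ but does not divide $n_1$. We prove the following, where in 2–4 some symbol has arity at least 2.

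1. Tied unions of patterns without repeated variables are equidecomposable (Theorem 3).
2. Over every such alphabet, some tied unions are not equidecomposable (Theorem 7).
3. All tied unions are equicomplementable if and only if there is no exceptional prime. The same holds for ties between most fitting hypotheses (Theorem 12).
4. In every case, $n$ copies of one of two tied unions are equicomplementable with $n$ copies of the other, for some product $n$ of powers of exceptional primes (Theorem 9).

In Example 1 the prime 2 is exceptional. The two unions are not equicomplementable, although two copies of the first are equicomplementable with two copies of the second.

The closest earlier work disregards size. Blass [1] showed that bijections between tuples of binary trees, given by patterns without repeated variables, are governed by the semiring $\mathbb N[X]/(X=1+X^2)$. Fiore and Leinster [4] treated general equations $X=\varphi(X)$, and Elbaz Saban [3] computed the Grothendieck ring of a pairing function without cycles. From Blass we take the ideas of assigning a monomial to a pattern and of developing patterns to a fixed depth. The passage from a ring identity to a bijection with an added summand appears in [1] and in Proposition 2.5 of [4]. For the analogous question on lattice polytopes with equal counting functions, see [8].

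Without sizes, $f(x,x)$ is just a copy of $x$, and one generator is enough. With sizes, each number of repetitions needs its own generator, and our results depend on how these generators interact. Fiore and Leinster also meet a divisibility condition, that $\varphi(X)-X$ be primitive, and illustrate it with the polynomial $2+X+2X^2$ that describes the alphabet of Example 1. Our condition is different: $3+2X+3X^2$ satisfies theirs but has the exceptional prime 3. Moreover, our obstruction is absent for patterns without repeated variables.

Section 2 gives the definitions, and Section 3 treats patterns without repeated variables. Section 4 constructs a complete invariant for equicomplementability, and Section 5 shows that the added set is needed. Section 6 determines how much of the invariant is fixed by counting. Section 7 constructs the obstruction and proves the main theorem.

## 2 Preliminaries

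Our notation for tree patterns is that of [11]. Let $\Sigma$ be a finite ranked alphabet with $n_i$ symbols of arity $i$ and largest arity $\alpha$. We assume $n_0\ge1$ and fix a constant $a$. We write

$$\varphi(X)=\sum_i n_iX^i,\qquad d=\gcd\{n_i\mid i\neq1\}.$$

The exceptional primes are those that divide $d$ but not $n_1$. Their product is denoted by $\gamma$, with $\gamma=1$ if there are none. For instance, $\gamma=1$ if there is no unary symbol or only one constant.

### 2.1 Tree patterns and their languages

A *tree pattern* is a term over $\Sigma$ and a countable set of variables. A term without variables is *ground*, and $TP_\Sigma$ is the set of ground trees. The *size* $\|p\|$ is the number of nodes of $p$. The root has depth 0, and the *height* is the largest depth of a node. The *multiplicity* of a variable is its number of occurrences. A pattern is *linear* if all its variables have multiplicity 1.

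We write $p\preceq q$ if $p=q\theta$ for a substitution $\theta$. If $p\preceq q\preceq p$, then $p$ and $q$ are equal up to renaming. Put $L(p)=\{t\in TP_\Sigma\mid t\preceq p\}$ and $L(P)=\bigcup_{p\in P}L(p)$. By unification [13], a non-empty intersection $L(p)\cap L(q)$ is the language of a common instance of $p$ and $q$.

When $\alpha\ge2$ we fix a symbol $f$ of arity $\alpha$ and define lists by

$$[\,]=a,\qquad [p_1,\dots,p_n]=f(p_1,[p_2,\dots,p_n],a,\dots,a).$$

There are then at least $2^{j-1}$ ground trees of size $\alpha j+1$. So we can always find as many distinct trees of a common large size as we need.

The next lemma is a form of Plotkin's description of the least general generalization [12].

**Lemma 1** *Let $\Theta$ be a non-empty set of ground substitutions for the variables of a tree pattern $p$. Suppose that (1) no variable receives the same root symbol under all $\theta\in\Theta$, and (2) any two variables receive different trees under some $\theta\in\Theta$. If $p\theta\in L(q)$ for all $\theta\in\Theta$, then $p\preceq q$.*

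*Proof.* Descending from the root and using (1), we see that each function node of $q$ is a function node of $p$ with the same symbol. Two occurrences of a variable of $q$ therefore lie at subterms $s,s'$ of $p$, and $s\theta=s'\theta$ for all $\theta\in\Theta$. At a topmost position where $s$ and $s'$ differ, two function symbols would contradict this equality, a variable and a function symbol would contradict (1), and two variables would contradict (2). Hence $s=s'$. ∎

### 2.2 The most fitting hypotheses

**Definition 1 ([11])** *Let $S\subseteq TP_\Sigma$ be finite and non-empty. A $k$-cover of $S$ is a set $P$ of at most $k$ tree patterns, each with a language that meets $S$, such that $S\subseteq L(P)$. We denote by $\mathcal{FC}(S,k,\ell)$ the set of $k$-covers that minimize $card(\{t\in L(P)\mid\|t\|\le\ell\})$.*

For a set $A$ of trees let $G_A(z)=\sum_{t\in A}z^{\|t\|}$. Thus $A$ and $B$ tie just in case $G_A=G_B$. Two hypotheses that belong to $\mathcal{FC}(S,k,\ell)$ for every $\ell$ have tied languages.

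### 2.3 Two notions of rearrangement

To describe the added sets we use *labels*. These are symbols outside $\Sigma$ that may occur only at the root, like the predicate symbols of a logic program. For all $n,w\ge0$ there are infinitely many labels of arity $n$ and *weight* $w$. For such a label $F$ and tree patterns $p_i$, the *atom* $F(p_1,\dots,p_n)$ has size $w+\sum_i\|p_i\|$.

A *pattern* is a tree pattern or an atom. Variables still stand only for tree patterns. The notation $\preceq$, $L(p)$ and $G_A$, and the statement on intersections, extend to patterns.

A set is *constructible* if it is obtained from finitely many pattern languages by union, intersection and difference. Differences are allowed explicitly because they need not be finite unions of pattern languages [7]. A constructible set has finitely many elements of each size.

Let $\mathbf 1_p$ be the indicator function of $L(p)$. The integer combinations of these functions are closed under multiplication. Hence every constructible set $A$ has an expression

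$$\mathbf 1_A=\sum_i k_i\mathbf 1_{p_i},\qquad k_i\in\mathbb Z. \tag{1}$$

If $A\subseteq L(r)$, multiplying by $\mathbf 1_r$ shows that all $p_i$ can be taken to be instances of $r$.

A *rule* $r\to r'$ is a pair of patterns of equal size in which each variable has the same multiplicity on both sides. It defines the size-preserving bijection $r\theta\mapsto r'\theta$ from $L(r)$ to $L(r')$. This bijection sends $L(r\sigma)$ onto $L(r'\sigma)$, so it preserves constructibility.

**Definition 2** *Let $A$ and $B$ be constructible.*

*(1) They are* equidecomposable, *written $A\cong B$, if they have partitions into constructible sets $A_1,\dots,A_n$ and $B_1,\dots,B_n$, and there are rules $r_i\to r_i'$, such that $A_i\subseteq L(r_i)$ and the $i$-th rule maps $A_i$ onto $B_i$.*

*(2) They are* equicomplementable, *written $A\approx B$, if $A\cup C\cong B\cup C$ for some constructible $C$ disjoint from $A\cup B$.*

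Consider rules $r\to r'$ and $s\to s'$ with no common variable. Their composition, if defined anywhere, is the rule $r\sigma\to s'\sigma$, where $\sigma$ is a most general unifier of $r'$ and $s$. Taking common refinements of partitions, we see that $\cong$ is an equivalence relation.

Every constructible set is equidecomposable with a *copy* that uses only fresh labels: rename its labels, and put its trees under a fresh unary label of weight 0. We write $n\cdot A$ for the union of $n$ disjoint copies of $A$.

The set $C$ can be viewed as the set of intermediate states of a reversible program. Let $\Phi:A\cup C\to B\cup C$ be the bijection given by the rules, and let $t\in A$.

*transfer*$(t)$

1. Replace $t$ with $\Phi(t)$.
2. If $t\in C$, return to step 1. Otherwise output $t$.

The following argument is that of Garsia and Milne [5] and Gordon [6].

**Proposition 2** *The procedure* transfer *computes a size-preserving bijection from $A$ to $B$.*

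*Proof.* Since $\Phi$ is injective and the run starts outside $C$, no element of $C$ is visited twice. Only finitely many elements of $C$ have size $\|t\|$, so the run ends in $B$. The same procedure with $\Phi^{-1}$ computes the inverse. ∎

### 2.4 Monomials and splitting

Let $c(p)$ be $\|p\|$ minus the number of variable occurrences in $p$. If the distinct variables of $p$ have multiplicities $m_1,\dots,m_n$, the *monomial* of $p$ is

$$\mu(p)=z^{c(p)}X_{m_1}\cdots X_{m_n}.$$

Every monomial in $z,X_1,X_2,\dots$ is the monomial of an atom. Two patterns with the same monomial form a rule after renaming. For a rule $r\to r'$ and any substitution $\sigma$ we have $\mu(r\sigma)=\mu(r'\sigma)$.

The series $T=G_{TP_\Sigma}$ satisfies $T=z\varphi(T)$. Let $\mathrm{ev}$ denote the substitution $X_m\mapsto T(z^m)$. Since the variables of a pattern are replaced independently, $G_{L(p)}=\mathrm{ev}(\mu(p))$.

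To *split* $p$ at a variable $x$ is to form, for each symbol $g\in\Sigma$, the pattern $p\{x/g(y_1,\dots,y_i)\}$, where $i$ is the arity of $g$ and the $y_j$ are fresh and distinct. The languages of these patterns partition $L(p)$. If $x$ has multiplicity $m$ and $\mu(p)=MX_m$, their monomials sum to $Mz^m\varphi(X_m)$. Splitting therefore preserves sums of monomials in the ring

$$R=\mathbb Z[z,X_1,X_2,\dots]/(\rho_1,\rho_2,\dots),\qquad \rho_m=X_m-z^m\varphi(X_m).$$

As $\mathrm{ev}(\rho_m)=0$, we obtain a homomorphism $\mathrm{ev}:R\to\mathbb Z[[z]]$.

## 3 Ties between unions of linear patterns

For linear patterns, splitting alone brings two tied unions to the same form.

**Theorem 3** *Let $P$ and $Q$ be finite sets of linear tree patterns. Then $L(P)$ and $L(Q)$ tie if and only if $L(P)\cong L(Q)$.*

*Proof.* Equidecomposable sets tie. Conversely, suppose that $L(P)$ and $L(Q)$ tie, and let $h$ exceed the heights of all the patterns. Split at variables of depth less than $h$ until none remain. Each resulting pattern is recovered from any of its ground instances by replacing the subtrees at depth $h$ with distinct variables. So two resulting languages are equal or disjoint. After removing duplicates we have partitions of $L(P)$ and $L(Q)$ into languages of linear patterns.

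Choose $N\ge c(p)$ for all patterns $p$ in both partitions. Split non-ground patterns with $c(p)<N$ for as long as possible. Each split raises $c$ by exactly 1. In the end all non-ground patterns have $c(p)=N$, and all ground patterns have size at most $N$.

The monomials of either partition now sum to a polynomial $U(z)+z^NV(X_1)$ with $\deg U\le N$ and $V(0)=0$. The series $U(z)+z^NV(T(z))$ determines $U$, which is its part of degree at most $N$. It also determines $V$, because the lowest term of $T^i$ has degree $i$. Hence each monomial occurs equally often in the two partitions, and we can match the pieces by rules. ∎

If $\alpha\le1$, all tree patterns are linear and Theorem 3 answers our question. **From here on we assume $\alpha\ge2$.**

## 4 A complete invariant for equicomplementability

We wish to assign the element $\sum_i k_i\mu(p_i)$ of $R$ to the set in (1). To show that this does not depend on the expression, we need ground instances that match no pattern by accident. Call a substitution *$N$-generic* for $p$ if it maps the variables of $p$ to distinct ground trees of size $N$. A similar device, with trees of equal height, is used in Lemma 9 of [11].

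**Lemma 4** *Let $p,q$ be patterns and $h\ge0$. Suppose that all variable occurrences of $p$ have depth at least $h$, and that each variable of $q$ has an occurrence of depth at most $h$. If $N$ is sufficiently large and $\theta$ is $N$-generic for $p$, then $p\theta\in L(q)$ implies $p\preceq q$.*

*Proof.* Let $N>(\|p\|+1)(\|q\|+1)$, and suppose $p\theta\in L(q)$. Each position of $p\theta$ of depth at most $h$ is a position of $p$. For each variable $y$ of $q$, choose an occurrence of depth at most $h$, and let $y\tau$ be the subterm of $p$ at that position. Then $q\tau\theta=p\theta$, and both $q\tau$ and $p$ have size less than $N$.

Suppose $q\tau\ne p$. At a topmost position where they differ, one has a variable $x$ and the other a subterm $s\neq x$ with $s\theta=x\theta$. The term $s$ is not a variable, since $\theta$ is injective on the variables of $p$. If $s$ is ground, then $\|s\theta\|<N$. Otherwise $s$ properly contains a variable and $\|s\theta\|>N$. Both contradict $\|x\theta\|=N$. ∎

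**Lemma 5** *If $\sum_ik_i\mathbf 1_{p_i}=0$, then $\sum_ik_i\mu(p_i)=0$ in $R$.*

*Proof.* Let $h$ bound the heights of the $p_i$. Call the least depth of an occurrence of a variable its *level*. Split at variables of level less than $h$ for as long as possible. This changes neither sum. A split replaces a variable with at most $\alpha$ variables of the next level and leaves the other levels unchanged. So the process ends, with all variables at level exactly $h$.

Collect the patterns that are equal up to renaming. We claim that all coefficients are now zero. If not, let $p$ be maximal under $\preceq$ among the patterns with non-zero coefficient. By Lemma 4, for large $N$ an $N$-generic instance of $p$ belongs to the language of no other such pattern. The first sum is non-zero at this instance, a contradiction. ∎

**Definition 3** *For a constructible set $A$ with an expression (1), let $\chi(A)=\sum_ik_i\mu(p_i)\in R$.*

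By Lemma 5, $\chi$ is well defined and additive on disjoint unions. Also $\mathrm{ev}(\chi(A))=G_A$.

**Theorem 6** *For constructible sets $A$ and $B$, we have $A\approx B$ if and only if $\chi(A)=\chi(B)$.*

*Proof.* A constructible subset of $L(r)$ has an indicator function $\sum_ik_i\mathbf 1_{r\sigma_i}$. Its image under a rule $r\to r'$ has the indicator function $\sum_ik_i\mathbf 1_{r'\sigma_i}$. Thus rules preserve $\chi$. If $A\cup C\cong B\cup C$ with $C$ disjoint from $A\cup B$, then $\chi(A)+\chi(C)=\chi(B)+\chi(C)$, and so $\chi(A)=\chi(B)$.

For the converse, the $\cong$-classes form a commutative monoid under the union of disjoint copies. Let $K$ be its group of formal differences, and let $\langle A\rangle$ be the element represented by $A$. By the construction of $K$, we have $\langle A\rangle=\langle B\rangle$ exactly when $A\approx B$.

An expression (1) implies $\langle A\rangle=\sum_ik_i\langle L(p_i)\rangle$. To see this, cut $A$ and the $L(p_i)$ into the regions of their Venn diagram. By (1), each non-empty region has the same coefficient on both sides.

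Define an additive map $\iota:\mathbb Z[z,X_1,X_2,\dots]\to K$ by $\iota(\mu(p))=\langle L(p)\rangle$. It is well defined, since every monomial belongs to a pattern and patterns with equal monomials form a rule. Splitting a pattern with monomial $MX_m$ shows that $\iota(M\rho_m)=0$ for every monomial $M$. Hence $\iota$ factors through $R$, and $\iota(\chi(A))=\langle A\rangle$. So $\chi(A)=\chi(B)$ implies $A\approx B$. ∎

## 5 Ties that need a complement

We next show that Theorem 3 fails once variables may be repeated. The idea is to let five patterns overlap, so that their contribution to $\chi$ is cancelled by that of their intersections.

Call a tree pattern *pure* if all its function symbols have arity $\alpha$ and all its variables have multiplicity at most 2. We use two facts.

- (A) Whether a tree pattern is pure depends only on its monomial. Indeed, with $c$ function nodes and $v$ variable occurrences, the arities sum to $c+v-1$. They all equal $\alpha$ exactly when $c+v-1=\alpha c$.
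- (B) If $q\tau$ is pure, then so is $q$. Indeed, $q\tau$ has no constant, so for each variable $y$ of $q$ the term $y\tau$ contains a variable. That variable occurs in $q\tau$ at least as often as $y$ occurs in $q$.

**Theorem 7** *There are finite sets $P,Q$ of tree patterns such that $L(P)\approx L(Q)$ but $L(P)\not\cong L(Q)$.*

*Proof.* Let $\beta=\alpha-1$ and $b=n_\alpha$. Take a linear tree pattern with five occurrences of $f$ and no other function symbol. It has $5\beta+1$ variables. Set one aside, and arrange the others in five $\beta$-tuples $\bar x_i$, $i\in\mathbb Z/5\mathbb Z$. Let $p_i$ be the result of identifying $\bar x_{i+1}$ with $\bar x_i$, and let $A=\bigcup_iL(p_i)$. We regard the $p_i$ as the edges of a pentagon.

We compute $\chi(A)$ by inclusion and exclusion. Put $M=z^7X_1^{3\beta+1}X_2^{2\beta}$.

- Each of the five edges has the monomial $z^5X_1^{3\beta+1}X_2^{\beta}$. Splitting at a variable of multiplicity 2 gives $b$ patterns with monomial $M$. The other pieces are impure.
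- Each of the five pairs of disjoint edges gives an intersection with monomial $z^5X_1^{\beta+1}X_2^{2\beta}$. Split at a variable of multiplicity 1, and do so again in each of the $b$ pure pieces. This gives $b^2$ patterns with monomial $M$. The other pieces are impure.
- Every other non-empty set of edges contains two adjacent edges. Its intersection has a variable of multiplicity at least 3 and is impure.

Thus $\chi(A)$ is $5(b-b^2)M$ plus an integer combination of monomials of impure tree patterns. Since $b-b^2\le0$, moving the negative terms to the left gives

$$\chi(A)+\sum_{j=1}^{n}\mu(s_j)=\sum_{j=1}^{n'}\mu(q_j),$$

where the $s_j$ are tree patterns and the $q_j$ are impure tree patterns. Take distinct ground trees $t_0,t_1,\dots$ of equal size, and let

$$P=\{[t_0,p_i]\mid i\in\mathbb Z/5\mathbb Z\}\cup\{[t_j,s_j]\mid 1\le j\le n\},\qquad Q=\{[t_j,q_j]\mid1\le j\le n'\}.$$

Patterns with different $t_j$ have disjoint languages, and all monomials have been multiplied by the same power of $z$. So $\chi(L(P))=\chi(L(Q))$, and $L(P)\approx L(Q)$ by Theorem 6.

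Suppose that rules $r_i\to r_i'$ witness $L(P)\cong L(Q)$. Let $h$ bound the heights of the $r_i$ and of the patterns in $Q$. Obtain $p^*$ from $p_1$ by substituting for each variable a complete $f$-tree of height $2h$ whose leaves are fresh distinct variables. Then $p^*$ is pure. Put $p=[t_0,p^*]$.

Whenever $p=r_i\sigma_i$ for some $\sigma_i$, let $p_i'=r_i'\sigma_i$. This pattern has the same variables and the same monomial as $p$. All its variable occurrences have depth at least $h$, because those of $p$ have depth at least $2h$ and $r_i$ has height at most $h$.

Choose $N$ large enough for Lemma 4 to apply to all pairs $(p,r_i)$ and all pairs $(p_i',q)$ with $q\in Q$. Let $\theta$ be $N$-generic for $p$. The tree $p\theta\in L(P)$ is moved by some rule $r_i\to r_i'$. By Lemma 4 we have $p\preceq r_i$, so the image is $p_i'\theta\in L(Q)$. By Lemma 4 again, $p_i'=[t_j,q_j\tau]$ for some $j$ and $\tau$. It follows that $\mu(q_j\tau)=\mu(p^*)$. By (A) and (B), $q_j$ is pure, a contradiction. ∎

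## 6 What the counts determine

By Theorem 6, it remains to find out when $\mathrm{ev}:R\to\mathbb Z[[z]]$ is injective. We first show that, over the rational functions, the series $T(z),T(z^2),\dots$ satisfy only the relations that follow from their defining equations.

We use the following standard facts (see [14, 15]). Let $\psi$ be a rational function of degree $\alpha$, and let $\Omega$ be the splitting field of the equation $\psi(X)=w$ over $\mathbb C(w)$.

- The Galois group is transitive on the $\alpha$ roots. For each point $w_0$, it contains a permutation whose cycle lengths are the multiplicities of the points of $\psi^{-1}(w_0)$ on the Riemann sphere.
- The field $\Omega$ is ramified exactly over the critical values of $\psi$.
- Composita and Galois closures of finite extensions unramified over a point are unramified over that point.

**Lemma 8** *For $1\le m\le n$, the polynomial $X-z^m\varphi(X)$ is irreducible over $E=\mathbb C(z,T(z^{m+1}),\dots,T(z^n))$.*

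*Proof.* Let $\psi(X)=X/\varphi(X)$. This has degree $\alpha$, since $\varphi(0)\ne0$. For real $t>0$ we have $\varphi(t)\ge1+t^\alpha>t$, and $\psi(t)\to0$ as $t\to0$ or $t\to\infty$. So the maximum of $\psi$ on the positive axis is a critical value in $(0,1)$. Let $\xi$ be a non-zero critical value of least modulus. Then $0<|\xi|<1$.

Put $w=z^m$, let $\Omega$ be as above, and let $\Gamma$ be its Galois group over $\mathbb C(w)$. The fibre $\psi^{-1}(0)$ consists of the simple point $0$ and the point $\infty$ of multiplicity $\alpha-1$. So $\Gamma$ contains an element that fixes one root and permutes the others cyclically. Hence $\Gamma$ is doubly transitive, and each of its non-trivial normal subgroups is transitive.

The extension $\mathbb C(z)/\mathbb C(w)$ is unramified over $\xi$. If $z_0^m=\xi$ and $j>m$, then $0<|z_0^j|<|\xi|$, so $z_0^j$ is not a critical value. Thus $X-z_0^j\varphi(X)$ has $\alpha$ distinct roots, and $\mathbb C(z,T(z^j))/\mathbb C(z)$ is unramified over $z_0$. It follows that the Galois closure $E'$ of $E$ over $\mathbb C(w)$ is unramified over $\xi$.

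Since $\Omega$ is ramified over $\xi$, it is not contained in $E'$. Therefore

$$\mathrm{Gal}(\Omega E'/E')\simeq\mathrm{Gal}(\Omega/\Omega\cap E')$$

is a non-trivial normal subgroup of $\Gamma$, and so is transitive on the roots. The polynomial is thus irreducible over $E'$, and hence over $E$. ∎

To return to integer coefficients we use McCoy's theorem [9]: if $D$ is a commutative ring, every zero divisor of $D[X]$ is annihilated by a non-zero element of $D$. In particular, a polynomial whose coefficients generate the unit ideal is not a zero divisor.

**Theorem 9** *Constructible sets $A$ and $B$ tie if and only if $\gamma^j\cdot A\approx\gamma^j\cdot B$ for some $j\ge0$.*

*Proof.* The condition implies a tie by Proposition 2. For the converse, let $Z=\mathbb Z[1/\gamma][z]$.

We first show that the coefficients of $\rho_m$, as a polynomial in $X_m$, generate the unit ideal of $Z$. Otherwise they all vanish in some field that is a quotient of $Z$. In that field $n_1z^m=1$, so $n_1\ne0$ and $z\neq0$, and therefore $n_i=0$ for all $i\ne1$. The characteristic is then an exceptional prime. This is impossible, since $\gamma$ is invertible.

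Fix $n$. Let $D_{n+1}=Z$, and let $D_m=D_{m+1}[X_m]/(\rho_m)$ for $1\le m\le n$. We show by downward induction that $\mathrm{ev}$ embeds $D_m$ in $\mathbb Q[[z]]$. This is clear for $m=n+1$.

Assume it for $m+1$, so that $D_{m+1}$ is a domain. Let $U\in D_{m+1}[X_m]$ vanish at $T(z^m)$. By Lemma 8, $\rho_m$ divides $U$ over the field of fractions of $D_{m+1}$. Hence

$$sU=\rho_mV\qquad\text{for some }0\ne s\in D_{m+1}\text{ and }V\in D_{m+1}[X_m].$$

McCoy's theorem over $D_{m+1}/(s)$ shows that $s$ divides $V$. Cancelling $s$, we find that $U$ is a multiple of $\rho_m$. This completes the induction.

Now suppose that $A$ and $B$ tie. Represent $\chi(A)-\chi(B)$ by a polynomial in $z,X_1,\dots,X_n$. Its image under $\mathrm{ev}$ is zero, so it is zero in $D_1$. Clearing denominators gives $\gamma^j(\chi(A)-\chi(B))=0$ in $R$ for some $j$, and Theorem 6 applies. ∎

**Corollary 1** *It is decidable whether two given finite unions of tree pattern languages tie. If they do and $\gamma=1$, a complement and rules as in Definition 2 can be computed.*

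*Proof.* For constructible $A$ and $B$, compute a polynomial representing $\chi(A)-\chi(B)$ by unification. Divide by the $\rho_m$ over $\mathbb Q(z)$ until the degree in each $X_m$ is less than $\alpha$. By Lemma 8, the sets tie exactly when the remainder is zero.

With $B=\emptyset$ this decides emptiness of constructible sets, and hence their inclusion and equality. So a proposed complement, partitions and rules can be checked. For tied sets and $\gamma=1$, an exhaustive search succeeds by Theorem 9. ∎

## 7 Ties over alphabets with an exceptional prime

Modulo an exceptional prime, $\rho_m$ becomes $(1-n_1z^m)X_m$. A suitable value of $z$ makes the first factor vanish for two values of $m$ at once. This produces an invariant that counting does not detect.

**Lemma 10** *Let $\pi$ be an exceptional prime. There are $m\ge2$, a homomorphism $\Delta:R\to\mathbb F_\pi[X_1,X_m]$ with $\Delta(z)\ne0$ and $\Delta(X_1)=X_1$, and a polynomial $W\in\mathbb Z[z,X_1,X_m]$ such that $\mathrm{ev}(W)=0$ and $\Delta(W)\ne0$.*

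*Proof.* Let $\pi^e$ be the largest power of $\pi$ that divides $d$. Write $\varphi(X)=n_1X+\pi^e\eta(X)$. The polynomial $\eta$ has no linear term and is non-zero modulo $\pi$. In $R$ we have

$$(1-n_1z^j)X_j=\pi^ez^j\eta(X_j)\qquad\text{for all }j. \tag{2}$$

Choose $m\ge2$ with $n_1^{m-1}\equiv1\pmod{\pi^e}$. Put $\kappa=(n_1^m-n_1)/\pi^e$ and $\omega=\sum_{i=0}^{m-1}(n_1z)^i$. Then

$$1-n_1z^m=(1-n_1z)\,\omega+\pi^e\kappa z^m.$$

Multiply this by $X_1X_m$, and apply (2) with $j=m$ and $j=1$. We obtain $\pi^eW=0$ in $R$, where

$$W=z^mX_1\eta(X_m)-z\,\omega\,\eta(X_1)X_m-\kappa z^mX_1X_m.$$

Since $\mathbb Z[[z]]$ has no torsion, $\mathrm{ev}(W)=0$.

Let $\Delta$ reduce coefficients modulo $\pi$, send $z$ to $\zeta=n_1^{-1}$, fix $X_1$ and $X_m$, and send every other $X_j$ to 0. As $n_1\zeta=n_1\zeta^m=1$, both sides of (2) are sent to zero for every $j$. So $\Delta$ is defined on $R$.

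The first term of $W$ has a non-zero image, in which no monomial has degree 1 in $X_m$. All monomials of the other two terms have degree 1 in $X_m$. Hence $\Delta(W)\ne0$. ∎

**Example 2** *For the alphabet of Example 1 we have $\pi^e=2$ and $\eta=1+X^2$, and we may take $m=2$. Then*

$$W=z^2X_1(1+X_2^2)-z(1+z)(1+X_1^2)X_2 .$$

*The patterns in $P$ have disjoint languages, as do those in $Q$. Reading off their monomials gives $\chi(L(P))-\chi(L(Q))=z^2W$. So the two unions tie, and by Theorem 6 they are not equicomplementable. Since $2W=0$ in $R$, we have $2\cdot L(P)\approx2\cdot L(Q)$.*

We now show that a learner can actually meet such ties. We arrange a sample in a square grid so that the only competitive hypotheses are its rows and its columns.

**Lemma 11** *Let $k\ge2$, and let $p_1,\dots,p_k,q_1,\dots,q_k$ be tree patterns such that $Y=\sum_i\mu(p_i)-\sum_j\mu(q_j)$ satisfies $\mathrm{ev}(Y)=0$. There are a finite set $S\subseteq TP_\Sigma$ and $k$-covers $P,Q$ of $S$ such that*

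*(1) $\chi(L(P))-\chi(L(Q))=z^NX_1^kY$ for some $N$;*

*(2) $P,Q\in\mathcal{FC}(S,k,\ell)$ for every $\ell$;*

*(3) for all large $\ell$, each member of $\mathcal{FC}(S,k,\ell)$ has the language $L(P)$ or $L(Q)$.*

*Proof.* Let $s$ be the size of the list of $2k$ copies of $a$. Take distinct ground trees $u,u'$ of a common size at least $s$. With fresh variables $y_1,\dots,y_k$, define lists of $2k$ entries

$$\hat p_i=[a,\dots,a,[u,p_i],a,\dots,a,\ y_1,\dots,y_k],$$

$$\hat q_j=[y_1,\dots,y_k,\ a,\dots,a,[u',q_j],a,\dots,a],$$

where $[u,p_i]$ is entry $i$ and $[u',q_j]$ is entry $k+j$. Let $P=\{\hat p_1,\dots,\hat p_k\}$ and $Q=\{\hat q_1,\dots,\hat q_k\}$. The *rows* $L(\hat p_i)$ are pairwise disjoint, and so are the *columns* $L(\hat q_j)$. Each monomial has been multiplied by the same factor $z^NX_1^k$. This gives (1), and so $L(P)$ and $L(Q)$ tie.

Each *cell* $C_{ij}=L(\hat p_i)\cap L(\hat q_j)$ is non-empty. To construct $S$, start with one tree from each cell. Up to renaming, only finitely many patterns $q$ have one of these trees as an instance. For each such $q$ and each cell not included in $L(q)$, add a tree of that cell outside $L(q)$. Then $P$ and $Q$ are $k$-covers of $S$, and every pattern language that includes $S\cap C_{ij}$ includes $C_{ij}$.

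Let $H$ be any $k$-cover of $S$. One of two cases applies.

(C1) *The language of some $q\in H$ contains trees $t\in C_{ij}$ and $t'\in C_{i'j'}$ with $i\ne i'$ and $j\ne j'$.*

Let $o$ be the list with distinct variables in entries $i,i',k+j,k+j'$ and with $a$ in the other entries. Both $t$ and $t'$ are instances of $o$. Each variable receives $a$ in one of them and a tree with root $f$ in the other. Since $u\neq u'$, no two variables receive the same pair of trees. By Lemma 1, $L(o)\subseteq L(q)$.

We map $L(P)$ into $L(o)$ as follows. Given a tree in row $i$, replace the displayed occurrence of $u$ in entry $i$ with $a$. Substitute the result for the first variable of $o$, and substitute $a$ for the other three. The map is injective, since entry $i$ remains the only one of the first $k$ entries that differs from $a$. It changes sizes by $s-\|u\|\le0$, and its image omits the list $[a,\dots,a]\in L(o)$. Hence $L(H)$ has at least as many trees of size up to $\ell$ as $L(P)$, and strictly more when $\ell\ge s$.

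(C2) *There is no such $q$.*

Then any two cells met by one pattern of $H$ share a row or a column, so all these cells lie in a single row or column. Assign such a line to each pattern. These at most $k$ lines cover the grid. If some row is not among them, its cells require all $k$ columns. So the lines are exactly the $k$ rows or exactly the $k$ columns.

Suppose that they are the rows. The pattern $q$ assigned to row $i$ is the only one that meets a cell of that row. So $L(q)$ includes $S\cap C_{ij}$, and hence $C_{ij}$, for every $j$. On the union of these cells, the variables of $p_i$ take arbitrary values, independently of the $y_j$. Each $y_j$ has root $f$ on $C_{ij}$ and equals $a$ on the other cells of the row. Lemma 1 gives $\hat p_i\preceq q$. Thus $L(P)\subseteq L(H)$. If the lines are the columns, then $L(Q)\subseteq L(H)$ in the same way.

Since $L(P)$ and $L(Q)$ tie, the two cases prove (2). Only finitely many languages $L(H)$ occur. Each one that properly includes $L(P)$ or $L(Q)$ has a larger count once $\ell$ is large. Together with the strict inequality in (C1), this proves (3). ∎

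We can now answer the question of the introduction.

**Theorem 12** *Let $\Sigma$ contain a symbol of arity at least 2. The following are equivalent.*

*(i) Every prime that divides all $n_i$ with $i\ne1$ also divides $n_1$.*

*(ii) Any two finite unions of tree pattern languages that tie are equicomplementable.*

*(iii) For all $S$ and $k$, any two hypotheses that belong to $\mathcal{FC}(S,k,\ell)$ for every $\ell$ have equicomplementable languages.*

*Proof.* Theorem 9 with $\gamma=1$ shows that (i) implies (ii). The hypotheses in (iii) have tied languages, so (ii) implies (iii).

Suppose that (i) fails, and take $W$ and $\Delta$ from Lemma 10. The coefficients of $(1-X_1)W$ sum to zero. So we can write

$$(1-X_1)W=\sum_{i=1}^kM_i-\sum_{j=1}^kM_j'$$

with monomials $M_i,M_j'$, repetitions allowed. By adding a common monomial to both sums if necessary, we may assume $k\ge2$.

An exceptional prime does not divide $n_1$, so $\Sigma$ has a unary symbol. Therefore, for any monomial $M$ and all large $N'$, some tree pattern has the monomial $z^{N'}M$: form a list of variables with the required multiplicities, and put unary symbols above it. Choose one $N'$ and tree patterns with $\mu(p_i)=z^{N'}M_i$ and $\mu(q_j)=z^{N'}M_j'$.

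Lemma 11 gives a sample $S$ and hypotheses $P,Q$ that belong to $\mathcal{FC}(S,k,\ell)$ for every $\ell$, with

$$\chi(L(P))-\chi(L(Q))=z^{N+N'}X_1^k(1-X_1)W.$$

The map $\Delta$ sends each factor on the right to a non-zero element of the domain $\mathbb F_\pi[X_1,X_m]$. So the difference is non-zero in $R$. By Theorem 6 the languages are not equicomplementable, and (iii) fails. ∎

## 8 Conclusions

We have characterized the unions of tree pattern languages that the most fitting criterion cannot separate at any size bound. Without exceptional primes, they are exactly the equicomplementable ones, and a reversible program that converts one into the other can be computed. With an exceptional prime there are further ties, even among optimal hypotheses, and each becomes equicomplementable after taking finitely many copies.

Two questions are left open. We have no complete invariant for equidecomposability when variables are repeated. In particular, Theorem 7 uses overlapping patterns, and we do not know whether equicomplementable unions of pairwise disjoint pattern languages are always equidecomposable. We have also not bounded the number of rules needed to explain a tie, nor determined whether they can be chosen so that *transfer* runs in polynomial time.
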